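# A Short Proof of Tractable Support Counting for Interaction-Free Ontology-Mediated Queries of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responsibility measures based on weighted sums of minimal supports explain a query answer by counting the minimal sets of facts that produce it. Bienvenu, Figueira and Lafourcade showed that, over consistent DL-Lite$_{\mathcal R}$ knowledge bases, these sets can be counted in polynomial combined complexity for interaction-free conjunctive queries of bounded treewidth. We give a simpler proof. It rests on one exact identity, which expresses the count as a sum, over assignments of the shared variables only, of products of counts for atomic queries. The identity follows by gluing together the canonical models of single facts, without inspecting their structure. Under an analogous non-interaction condition and the same treewidth bound, the argument also applies to constant-free, single-head linear existential rules of bounded arity.

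## 1 Introduction

A quantitative explanation of a query answer gives each fact a score for its share in producing that answer. Following work on the Shapley value of database facts (Livshits et al. 2021), Bienvenu, Figueira and Lafourcade (2025a) proposed scores called *weighted sums of minimal supports* (WSMS). To compute them, it suffices to count, size by size, the minimal subsets of the data that entail the query.

The same authors then carried these measures over to ontology-mediated queries (OMQs), in a paper that we cite as BFL (Bienvenu, Figueira, and Lafourcade 2025b). Its main theorem concerns *interaction-free* OMQs with a DL-Lite$_{\mathcal R}$ ontology. Roughly, these are the OMQs for which a fact can satisfy at most one query atom, in at most one way. For queries of bounded treewidth and consistent data, counting minimal supports then reduces to the case of atomic queries and takes polynomial time. A sequel generalizes the condition to bounded *interaction width*, for the problem of deciding whether a fact lies in some minimal support (Bienvenu, Figueira, and Lafourcade 2026). For the counting theorem, the proof in BFL is the only one we know.

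That proof starts from a sum of products, taken over all assignments of individuals to the query variables. The sum misses the supports that use anonymous elements, so it has to be corrected. BFL analyse the tree structure of the canonical model, split the query into connected components, distinguish three kinds of atoms, and extend a weighted database with fresh individuals that carry separately defined weights (BFL, §§7.2–7.5).

**Contributions.** We reprove the theorem in full (Theorem 1), with two changes that make the correction unnecessary.

- We assign individuals only to the variables that occur in several atoms. The others remain existentially quantified inside atomic queries. The sum of products is then exact, and all atoms are treated alike.
- We use the union of the canonical models of single facts in place of the canonical model of the data. Two of these models overlap only in named individuals, so their internal structure is irrelevant.

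A single lemma (Lemma 3) replaces the four lemmas of the original proof. As a by-product, we obtain a version for constant-free, single-head linear rules of bounded arity (Corollary 4). BFL list linear rules as future work.

Several ideas are taken from BFL: using a sum of products, describing a minimal support by one fact per atom, and observing that shared variables must be sent to individuals. The fact-by-fact decomposition of universal models is folklore for linear rules (for background, see Calì, Gottlob, and Lukasiewicz 2012). The sum is evaluated by standard variable elimination (Dechter 1999). No result of BFL is used.

**Organization.** Section 2 fixes terminology and Section 3 contains the proof. Section 4, which the proof does not need, discusses linear rules and the role of consistency. Section 5 concludes.

## 2 Preliminaries

**Knowledge Bases.** An *ABox* $\mathcal A$ is a finite set of *facts* $A(c)$ or $r(c,d)$, and $\mathit{ind}(\mathcal A)$ is the set of its individual names. A DL-Lite$_{\mathcal R}$ *TBox* $\mathcal T$ is a finite set of *positive* inclusions $B\sqsubseteq B'$, $R\sqsubseteq R'$ and *negative* inclusions $B\sqsubseteq\neg B'$, $R\sqsubseteq\neg R'$. Here $R,R'$ are role names or their inverses, and $B,B'$ are concept names or of the form $\exists R$. The semantics is the usual first-order one.

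We read a set of atoms over individual names and further, *anonymous*, elements as an interpretation in which each name denotes itself. Unused names are isolated elements. Homomorphisms are required to respect names.

We assume that $(\mathcal A,\mathcal T)$ is *consistent*, i.e., has a model. This is implicit in BFL, whose proof uses the canonical model of $(\mathcal A,\mathcal T)$, and explicit in Definition 3.4 of the sequel. Proposition 5 shows that the assumption is necessary unless $\#\mathsf P\subseteq\mathsf{FP}$.

**Queries and Supports.** A (Boolean) *conjunctive query* (CQ) $q$ is a nonempty finite set of atoms over names and variables, read as an existentially closed conjunction. An *atomic query* (AQ) is a CQ with one atom, and we identify it with that atom. The *treewidth* of $q$ is that of the graph joining two variables whenever they occur in a common atom. An *OMQ* is a pair $(\mathcal T,q)$.

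With $\mathcal T$ understood, we write $S\models q$ if $q$ holds in all models of $(S,\mathcal T)$, and $f\models q$ for $\{f\}\models q$. A *support* is a set $S\subseteq\mathcal A$ with $S\models q$. It is *minimal* if no proper subset is a support. The empty set is never a support, since the empty set of atoms is a model of $\mathcal T$.

For a class $\mathcal C$ of OMQs, the problem $\text{EVAL-}\#^{\mathsf{fms}}_{\mathcal C}$ takes as input $(\mathcal T,q)\in\mathcal C$, an ABox $\mathcal A$ and a number $k$. It asks for the number of minimal supports of size $k$. We write $\le_{\mathsf P}$ for polynomial-time Turing reducibility.

**Standard Facts.** We use three classical results, all of which the original proof also needs.

- **(F1)** A fact $f$ consistent with $\mathcal T$ has a *canonical model* $\mathcal I_f$. This is a model of $(\{f\},\mathcal T)$, built on the names of $f$ and anonymous elements, that maps homomorphically into every model of $(\{f\},\mathcal T)$ (Calvanese et al. 2007).
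- **(F2)** Entailment of an AQ from a DL-Lite$_{\mathcal R}$ knowledge base is decidable in polynomial time in combined complexity (Calvanese et al. 2007; Artale et al. 2009).
- **(F3)** To *eliminate* a vertex of a graph is to make its neighbours a clique and then delete it. For fixed $t$, given a graph of treewidth at most $t$, one can find in polynomial time an elimination order in which each vertex has at most $t$ neighbours when its turn comes (Arnborg, Corneil, and Proskurowski 1987).

A *match* of an atom $\alpha$ in $\mathcal I_f$ is a map $g$ on the variables of $\alpha$ with $g(\alpha)\in\mathcal I_f$. By (F1), $f\models\alpha$ if and only if $\alpha$ has a match in $\mathcal I_f$. Any construction of $\mathcal I_f$ satisfying (F1) will do.

## 3 Reducing Conjunctive Queries to Their Atoms

### 3.1 The Interaction-Free Condition

The *trace* of a match is obtained by replacing each anonymous value by a symbol $\mathsf{anon}$. Following BFL (§7.1), $(\mathcal T,q)$ is *interaction-free* if, for every fact $f$, there is at most one pair $(\alpha,\tau)$ such that $\alpha\in q$ and $\tau$ is the trace of a match of $\alpha$ in $\mathcal I_f$.

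Let $X$ be the set of *shared* variables of $q$, those that occur in at least two atoms. For $\mu:X\to\mathit{ind}(\mathcal A)$ and $\alpha\in q$, let $\mu(\alpha)$ be the AQ obtained by substituting $\mu(x)$ for each shared variable $x$ of $\alpha$. Its other variables remain existentially quantified.

We need only two consequences of the definition. For every $f\in\mathcal A$:

- **(I1)** $f\models\alpha$ holds for at most one $\alpha\in q$.
- **(I2)** If $f\models\mu(\alpha)$ and $f\models\mu'(\alpha)$, then $\mu$ and $\mu'$ agree on the shared variables of $\alpha$.

Indeed, (I1) is the uniqueness of $\alpha$. For (I2), if $f\models\mu(\alpha)$, then $\alpha$ has a match in $\mathcal I_f$ whose trace agrees with $\mu$ on the shared variables of $\alpha$, and the trace is unique.

### 3.2 Statement and Counting Formula

**Theorem 1** (BFL, Theorem 15). *Let $\mathcal C$ be a class of interaction-free OMQs with DL-Lite$_{\mathcal R}$ TBoxes whose CQs have bounded treewidth. Over ABoxes consistent with the TBox,*
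$$\text{EVAL-}\#^{\mathsf{fms}}_{\mathcal C}\ \le_{\mathsf P}\ \text{EVAL-}\#^{\mathsf{fms}}_{(\text{DL-Lite}_{\mathcal R},\,\mathsf{AQ})},$$
*and $\text{EVAL-}\#^{\mathsf{fms}}_{\mathcal C}$ is in $\mathsf{FP}$ in combined complexity.*

We will show that every minimal support has $|q|$ elements, and that the number of minimal supports is exactly
$$N(\mathcal A)\;=\;\sum_{\mu:X\to\mathit{ind}(\mathcal A)}\ \prod_{\alpha\in q}\ \bigl|\{f\in\mathcal A : f\models\mu(\alpha)\}\bigr|. \tag{1}$$
If $X=\emptyset$, the sum has a single term.

**Example 2.** Let $\mathcal T=\{A\sqsubseteq\exists r\}$, $q=\{B(x),r(x,y)\}$ and $\mathcal A=\{B(c),A(c),r(c,d)\}$. Only $x$ is shared, and only $x\mapsto c$ contributes to (1). One fact entails $B(c)$ and two entail $\exists y\,r(c,y)$, so there are $1\cdot2$ minimal supports. The witness for $y$ is anonymous in one of them and named in the other, but the formula need not tell them apart. △

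### 3.3 Describing the Minimal Supports

A *selection* consists of a map $\mu:X\to\mathit{ind}(\mathcal A)$ and, for each $\alpha\in q$, a fact $f_\alpha\in\mathcal A$ with $f_\alpha\models\mu(\alpha)$. Its *selected set* is $\{f_\alpha:\alpha\in q\}$. The right-hand side of (1) is the number of selections, so the following lemma proves the formula.

**Lemma 3.** *Suppose that $(\mathcal A,\mathcal T)$ is consistent and that (I1) and (I2) hold. Then sending a selection to its selected set is a bijection onto the minimal supports, all of which have size $|q|$.*

*Proof.* **(a) A selected set has size $|q|$ and determines its selection.** The fact $f_\alpha$ entails $\alpha$, so by (I1) it entails no other atom of $q$. Hence the $f_\alpha$ are distinct, and $f_\alpha$ is the only member of the set that entails $\alpha$. By (I2), it determines $\mu$ on the shared variables of $\alpha$. As $\alpha$ varies, this determines all of $\mu$.

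**(b) A selected set is a support.** It entails each of the queries $\mu(\alpha)$. No two of them have a variable in common, so it entails their conjunction, and hence $q$.

**(c) Every support $S$ contains a selected set.** Rename anonymous elements so that $\mathcal I_f$ and $\mathcal I_{f'}$ share none when $f\neq f'$, and put
$$\mathcal U=\bigcup_{f\in S}\mathcal I_f .$$
We check that $\mathcal U$ is a model of $(S,\mathcal T)$. It contains $S$. The premise of a positive inclusion is witnessed by a single atom, which lies in some $\mathcal I_f$, and the conclusion holds in that $\mathcal I_f$. For the negative inclusions, take a model $\mathcal J$ of $(\mathcal A,\mathcal T)$. The homomorphisms $\mathcal I_f\to\mathcal J$ agree on names, so they combine into a homomorphism $\mathcal U\to\mathcal J$. It would carry any violation in $\mathcal U$ to a violation in $\mathcal J$.

Since $S\models q$, there is thus a map $h$ on the variables with $h(q)\subseteq\mathcal U$. For each $\alpha\in q$, choose $f_\alpha\in S$ with $h(\alpha)\in\mathcal I_{f_\alpha}$, so that $f_\alpha\models\alpha$. If $x$ occurs in distinct atoms $\alpha$ and $\beta$, then $f_\alpha\ne f_\beta$ by (I1). The element $h(x)$ occurs in both $\mathcal I_{f_\alpha}$ and $\mathcal I_{f_\beta}$, so it belongs to $\mathit{ind}(\mathcal A)$. We may therefore take $\mu=h|_X$. Each $\mu(\alpha)$ has a match in $\mathcal I_{f_\alpha}$, given by $h$, so $\mu$ and the $f_\alpha$ form a selection.

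By (b) and (c), every minimal support is a selected set. By (a) and (c), no support has fewer than $|q|$ elements, so every selected set is a minimal support. Injectivity is part of (a). ∎

### 3.4 Evaluating the Formula

*Proof of Theorem 1.* Let $t$ bound the treewidth, and let $n=|\mathit{ind}(\mathcal A)|$. We may assume $\mathcal A\neq\emptyset$. By Lemma 3, the answer is $0$ if $k\ne|q|$ and is given by (1) otherwise.

The factor of $\alpha$ in (1) depends only on the shared variables of $\alpha$, so it is a table with at most $n^2$ entries. Each entry is the number of minimal supports of size $1$ of the atomic OMQ $(\mathcal T,\mu(\alpha))$, and is obtained by one oracle call.

Apply (F3) to the graph of $q$ restricted to $X$, and process the variables in the resulting order. To process $x$, multiply the tables that mention $x$, sum over the $n$ values of $x$, and replace those tables by the result. By distributivity, this preserves the overall sum of products. The variables of each table always form a clique of the current graph. The new table therefore has at most $t$ variables and costs $O(|q|\,n^{t+1})$ arithmetic operations. At the end only numbers remain, and their product is (1). All entries are at most $n^{|X|}|\mathcal A|^{|q|}$, so they have polynomially many bits. This proves the reduction.

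Finally, each oracle call can be replaced by the $|\mathcal A|$ tests $f\models\mu(\alpha)$. These take polynomial time by (F2), which gives membership in $\mathsf{FP}$. ∎

The responsibility scores follow directly. For a weight function $w$, the WSMS score of $f\in\mathcal A$ is the sum of $w(|S|,|\mathcal A|)$ over the minimal supports $S$ containing $f$. The minimal supports avoiding $f$ are those of $\mathcal A\setminus\{f\}$, so the score is
$$w(|q|,|\mathcal A|)\cdot\bigl(N(\mathcal A)-N(\mathcal A\setminus\{f\})\bigr).$$

## 4 Digression: Scope of the Argument

### 4.1 Linear Existential Rules

By a *linear rule* we mean a constant-free sentence $\forall\vec x\,(\beta\to\exists\vec z\,\gamma)$, where $\beta$ and $\gamma$ are single atoms and $\vec x$ lists the variables of $\beta$. Predicates may now have higher arity. Conditions (I1) and (I2) mention only entailment, so they still make sense.

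**Corollary 4.** *Fix $a$ and $t$. Let $\mathcal T$ be a finite set of linear rules, $\mathcal A$ a finite set of facts and $q$ a CQ of treewidth at most $t$, all over predicates of arity at most $a$. If (I1) and (I2) hold, then the minimal supports of each size can be counted in time polynomial in the sizes of $\mathcal T$, $q$ and $\mathcal A$.*

*Proof.* Take for $\mathcal I_f$ the oblivious chase of $f$, in which every rule is applied to every atom matching its premise, with fresh anonymous elements for $\vec z$. It satisfies (F1) (Calì, Gottlob, and Lukasiewicz 2012). Every rule has a single atom as premise and there are no negative axioms, so the proof of Lemma 3 applies. So does Section 3.4, with initial tables of at most $n^a$ entries.

It remains to test $f\models\alpha$ in polynomial time for an atom $\alpha$. Up to injective renaming of anonymous elements, the atoms of $\mathcal I_f$ fall into at most $(2a)^a$ classes per predicate. The class of an atom determines whether $\alpha$ maps to it, and also the classes of the atoms derived from it in one step. A graph search from the class of $f$ therefore decides the test. ∎

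### 4.2 Inconsistent Data

An inconsistent set of facts entails every query, and so would count as a support. Theorem 1 does not extend to this setting unless $\#\mathsf P\subseteq\mathsf{FP}$.

**Proposition 5.** *If inconsistent ABoxes are admitted, counting the minimal supports of a given size is $\#\mathsf P$-hard in combined complexity for interaction-free DL-Lite$_{\mathcal R}$ OMQs, even when the queries have no variables.*

*Proof.* Given a simple graph $(V,E)$ with $|V|\ge3$, let
$$\mathcal T=\{B_v\sqsubseteq A_v: v\in V\}\cup\{B_u\sqsubseteq\neg B_v: uv\in E\},$$
$$q=\{A_v(c):v\in V\},\qquad \mathcal A=\{A_v(c),B_v(c):v\in V\}.$$
No fact entails two atoms of $q$ and there are no variables, so the OMQ is interaction-free.

For $uv\in E$, the pair $\{B_u(c),B_v(c)\}$ is already a support, so it lies in no minimal support of size $|V|$. A subset of $\mathcal A$ containing no such pair is consistent. It is a support exactly when it contains $A_v(c)$ or $B_v(c)$ for every $v$. The minimal supports of size $|V|$ are therefore the sets $\{B_v(c):v\in I\}\cup\{A_v(c):v\notin I\}$ with $I\subseteq V$ independent. Counting independent sets is $\#\mathsf P$-hard (Provan and Ball 1983). ∎

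## 5 Conclusion and Future Work

Over consistent data, a minimal support of an interaction-free DL-Lite$_{\mathcal R}$ OMQ amounts to an assignment of the shared variables together with an independent choice of one fact per atom. For bounded treewidth, the theorem of BFL follows from this description by variable elimination. Our argument relies on (I1) to keep the chosen facts distinct. We have not determined whether a similar formula counts minimal supports under bounded interaction width, where one fact may serve several atoms.
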